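# Feasible Directions Without Linear Independence: The Analytic Center Has Nearly Minimal Algebraic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feasible SQP methods often obtain a first-order feasible direction from one rational formula, which needs linearly independent active gradients. We ask how complicated a formula must be without independence. For $m$ gradients in $n$ variables, $m\ge n\ge2$, every formula that is correct for almost all solvable data has algebraic degree at least $\binom{m-1}{n-1}/\min\{n,2^{m-n}\}$, where the degrees of the pieces of a piecewise formula are added. Hence the analytic center is optimal within the factor $\min\{n,2^{m-n}\}$. It is exactly optimal when $n=2$ or $m=n+1$. For $2\le m\le n$, the least degree of a formula that is continuous on all solvable data lies between $2^{m-1}/m^2$ and $2^{m-1}$. For $m>n\ge2$, at least $(m-1)/4$ root extractions or comparisons are needed, even if arithmetic is free.

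**Key words:** Feasible direction, SQP method, Mangasarian-Fromovitz condition, algebraic degree, analytic center, lower bound

## INTRODUCTION

A feasible SQP method has to tilt the solution of its quadratic subproblem into the feasible set. Panier and Tits (1987) use further quadratic programs for this. Ren *et al.* (2007), following Zhu and Jian (2005), combine the solution with any direction that strictly decreases all active constraints, and they get such a direction from one linear system. Their formula needs linearly independent active gradients, although the direction exists whenever the Mangasarian-Fromovitz condition holds. Could some other formula, perhaps with a few more linear systems or an eigenvalue problem, work under that condition alone?

A related question arises in control. Sontag (1989) solves one strict affine inequality with one square root. For several inequalities, Mestres *et al.* (2025) give a smooth solution that is defined by a convex minimization. The usual measure for such implicit formulas is the algebraic degree (Nie and Ranestad, 2009). It is known for the analytic center and the central path of a polytope (Varchenko, 1995; De Loera *et al.*, 2012). These results concern a prescribed point or curve, whereas a feasible direction may be chosen anywhere in an open cone. To our knowledge, the least degree over all choices has not been studied.

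We determine this least degree within a factor at most $n$, and exactly in two infinite families (Theorems 1 and 3). The direction of Ren *et al.* is a special case of the analytic center, and no other extension of it does much better. An exponential bound remains if the gradients may be normalized for free (Theorem 2). It also holds for continuous formulas with fewer constraints than variables (Theorem 4). Theorem 5 counts roots and comparisons.

Several ideas are borrowed. Lemma 3 joins the residue classes of Graham and Sloane (1980) to a higher-dimensional form of the line arrangements of Füredi and Palásti (1984). Sign changes of independent infinitesimals are the fans of real algebraic geometry (Andradas *et al.*, 1996). Rabin (1972) bounded the number of comparisons needed to verify inequalities, and Stengle (1984) the number of square roots needed to separate semialgebraic sets.

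## DESCRIPTION OF PROBLEM

Let $m$ inequality constraints be active at a point of $\mathbb R^n$, $n\ge2$, and let $N=(g_1,\dots,g_m)$ be the matrix of their gradients. The first-order feasible condition on a direction $s$ is

$$g_j^Ts<0,\qquad j=1,\dots,m.\tag{1}$$

We compare two assumptions.

**H 1:** The system (1) is solvable (the Mangasarian-Fromovitz condition).

**H 2:** The columns of $N$ are linearly independent.

Let $U$ be the open set of $n\times m$ matrices satisfying H 1, and let $e=(1,\dots,1)^T$. When H 2 holds and all constraints are active, the direction of Ren *et al.* (2007) is a positive multiple of

$$s=-N(N^TN)^{-1}e.\tag{2}$$

**Definition:** A *rule* is a map $N\mapsto s(N)$, defined on a dense subset of $U$, that satisfies (1). A *resolvent* of the rule is a nonzero real polynomial $\Phi(N;u)$, homogeneous in $u\in\mathbb R^n$, such that

$$u^Ts(N)\ \text{ divides }\ \Phi(N;u)\quad\text{for every }N\text{ in the domain.}\tag{3}$$

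The *degree* of the rule is the least degree in $u$ of a resolvent, or $\infty$ if there is none. We write $\delta(n,m)$ for the least degree of a rule.

No regularity of $s$ is assumed, and every rule has degree at least 1. Condition (3) says that $\Phi(N;\cdot)$ vanishes on the hyperplane $s(N)^\perp$. It is therefore preserved under limits in which $s$ stays away from zero. Standard facts on semialgebraic sets, including Tarski's transfer principle, are taken from Bochnak *et al.* (1998).

**Lemma 1:** (a) Suppose that a rule satisfies a system of polynomial equations and inequations ($\ne$) in $N$, $s$ and auxiliary unknowns. Suppose also that, for all $N$ in a nonempty open set of real matrices, the complex solutions $s\neq0$ lie on at most $\delta$ lines through the origin. Then the rule has degree at most $\delta$.

(b) Some rule of degree $\delta(n,m)$ is defined on all of $U$.

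**Proof:** (a) The complex solutions $(N,[s])$ form a constructible set. Its fiber has constant cardinality for $N$ outside a hypersurface, and no hypersurface contains an open set of real matrices. So the generic fiber consists of at most $\delta$ points $s^{(i)}$ over the algebraic closure of $\mathbb C(N)$.

Scale each point so that its first nonzero coordinate is 1. The product $\prod_iu^Ts^{(i)}$ is Galois invariant, so its coefficients lie in $\mathbb C(N)$. Outside a hypersurface it specializes to the product over the actual fiber. Multiply it by a nonzero polynomial in $N$ that clears denominators and vanishes on that hypersurface. The real or the imaginary part of the result is a resolvent.

(b) Let $\Phi$ be a resolvent. The set of $N\in U$ for which no solution of (1) gives a factor of $\Phi(N;\cdot)$ is semialgebraic and has no interior. It lies in the zero set of a polynomial $h\ne0$. Then $h\Phi$ has such a factor at every $N\in U$. ∎

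**Remarks:** By (a), the lower bounds below apply to the algebraic degree in its usual sense. A rational formula has degree 1, so (2) gives $\delta(n,m)=1$ for $m\le n$. A formula with $r$ square roots has degree at most $2^r$. A formula that uses one eigenvalue of a $q\times q$ matrix of rational functions has degree at most $q$. If a rule chooses among several formulas, by any criterion, these bounds add.

The solution of the quadratic subproblem does not make (1) easier. For $\min\{x_0:N^Tx\le0\}$ at the origin, with an extra variable $x_0$ and the identity as Hessian approximation, that solution does not depend on $N$.

Denote

$$\Delta(n,m)=\sum_{i=0}^{n-1}\binom{m-1}{i}.$$

Part (a) of the next lemma is known (Varchenko, 1995; De Loera *et al.*, 2012), and the same argument gives (b).

**Lemma 2:** (a) Let $m\ge n$. For $N\in U$ of rank $n$, let $s(N)$ be the *analytic center*, the maximizer of $\sum_j\log(-g_j^Ts)$ subject to $e^TN^Ts=-1$. This rule has degree at most $\binom{m-1}{n-1}$.

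(b) For any $m$, the maximizer of $\sum_j\log(-g_j^Ts)-\frac12\|s\|^2$ is a real analytic rule on all of $U$, of degree at most $\Delta(n,m)$.

**Proof:** For complex $s=a+\mathrm ib$ with all $g_j^Ts\neq0$,

$$\operatorname{Im}\sum_j\frac{g_j^Tb}{g_j^Ts}=-\sum_j\frac{(g_j^Tb)^2}{|g_j^Ts|^2}.\tag{4}$$

(a) The optimality conditions are $\sum_jg_j/(g_j^Ts)=\lambda Ne$ and $e^TN^Ts=-1$. For a complex solution, $e^TN^Tb=0$, so (4) vanishes. Hence $N^Tb=0$ and $b=0$.

A real solution is a critical point of $\sum_j\log|g_j^Ts|$ in one of the cells that the hyperplanes $g_j^\perp$ cut out of $\{e^TN^Ts=-1\}$. This function is strictly concave on each cell and strictly increasing along every ray in it. So there is at most one solution in each bounded cell, and none elsewhere. There are at most $\binom{m-1}{n-1}$ bounded cells (Buck, 1943), and Lemma 1 applies.

(b) The maximizer exists, is unique, and is analytic in $N$ by the implicit function theorem. It solves $s=\sum_jg_j/(g_j^Ts)$. For a complex solution, the left side of (4) is $\|b\|^2$, so $b=0$. The hyperplanes $g_j^\perp$ cut $\mathbb R^n$ into at most $2\Delta(n,m)$ cells. Each cell contains one solution, and the solutions occur in pairs $\pm s$. Lemma 1 applies again. ∎

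For $m=n$ the analytic center is the direction (2) divided by $m$.

## THE GENERAL LOWER BOUND

We first construct hyperplane arrangements with many cells that do not touch each other. For $A=(a_1,\dots,a_m)$ and $\tau\in\{\pm1\}^m$, denote

$$C_\tau=\{s:\tau_ja_j^Ts\le0,\ j=1,\dots,m\}.$$

**Lemma 3:** Let $m\ge n\ge2$. For every $A$ in some nonempty open set $\mathcal A$ of $n\times m$ matrices, there are at least $\frac1m\binom mn$ sign vectors $\tau$ such that $A\operatorname{diag}(\tau)\in U$ and no line through the origin contains nonzero points of two of the cones $C_\tau$.

**Proof:** Sort the $n$-element subsets $J$ of $\{1,\dots,m\}$ by the sum of their elements modulo $m$. Some class $\mathcal J$, with residue $c$, has at least $\frac1m\binom mn$ members. Put

$$\theta_j=\frac{\pi j}m,\qquad \ell_j(x,y)=x\cos\theta_j+y\sin\theta_j,\qquad F_J=\prod_{j\in J}\ell_j.$$

Let $H$ be the space of real binary forms $F$ of degree $n$ for which $F(1,\mathrm i)$ is a real multiple of $\exp(\mathrm i\pi c/m)$. It has dimension $n$, and we identify it with $\mathbb R^n$. Let $a_j^0$ represent the functional $F\mapsto F(-\sin\theta_j,\cos\theta_j)$. Its kernel consists of the multiples of $\ell_j$ in $H$.

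If $|K|=n-1$, the common kernel of the $a_j^0$, $j\in K$, consists of the forms $F_K\ell\in H$ with $\ell$ linear. This is a line, because $F_K(1,\mathrm i)\ne0$ and $\ell\mapsto\ell(1,\mathrm i)$ is a real linear bijection onto $\mathbb C$. So any $n-1$ of the $a_j^0$ are independent.

For $J\in\mathcal J$ we have $F_J(1,\mathrm i)=\pm\exp(\mathrm i\pi c/m)$. Thus $F_J$ lies in $H$ and spans the common kernel of the $a_j^0$, $j\in J$. Hence there is a relation $\sum_{j\in J}\lambda_j^Ja_j^0=0$ with every $\lambda^J_j\neq0$. Define

$$K_J(A)=\{s:\lambda_j^Ja_j^Ts\le0,\ j\in J\}.$$

The relation shows that $K_J(A^0)$ is the line $\mathbb RF_J$, and these lines are distinct. By compactness of the unit sphere, if $A$ is near $A^0$, no line through the origin contains nonzero points of two cones $K_J(A)$.

Let $\mathcal A$ consist of these nearby matrices with all $n\times n$ minors nonzero. For $A\in\mathcal A$ and $J\in\mathcal J$, choose $s$ with $\lambda_j^Ja_j^Ts<0$ for $j\in J$ and $a_j^Ts\ne0$ for all $j$. Set $\tau_j=-\operatorname{sign}(a_j^Ts)$. Then $A\operatorname{diag}(\tau)\in U$ and $C_\tau\subset K_J(A)$. ∎

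**Theorem 1:** For $m\ge n\ge2$,

$$\frac1n\binom{m-1}{n-1}\le\delta(n,m)\le\binom{m-1}{n-1}.$$

**Proof:** The upper bound is Lemma 2(a). For the lower bound, take a rule on all of $U$ with a resolvent $\Phi$ of degree $\delta(n,m)$. Choose $A\in\mathcal A$ with $\Phi(A;\cdot)\ne0$, and expand in $t\in\mathbb R^m$:

$$\Phi(A\operatorname{diag}(t);u)=\sum_\alpha t^\alpha\phi_\alpha(u).\tag{5}$$

Fix positive numbers $w_1,\dots,w_m$ that are linearly independent over $\mathbb Q$. Among the exponents with $\phi_\alpha\ne0$, a unique one, $\beta$, minimizes $w^T\alpha$.

Let $\tau$ be one of the sign vectors of Lemma 3, and put $t_j=\tau_j\varepsilon^{w_j}$. As $\varepsilon\downarrow0$,

$$t^{-\beta}\,\Phi(A\operatorname{diag}(t);u)\to\phi_\beta(u),\tag{6}$$

and the limit does not depend on $\tau$. Since $A\operatorname{diag}(t)\in U$, the left side of (6) has a factor $u^Ts_\varepsilon$, where $s_\varepsilon$ is a unit vector of $C_\tau$. Passing to a convergent subsequence, we find that $\phi_\beta$ has a factor $u^Ts^\tau$, where $s^\tau$ is a unit vector of $C_\tau$.

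By Lemma 3, no two of these factors are proportional. Therefore

$$\delta(n,m)=\deg\phi_\beta\ge\frac1m\binom mn=\frac1n\binom{m-1}{n-1}.\qquad∎$$

**Remarks:** For 40 gradients in 20 variables, a list of rational candidates that almost always contains a feasible direction needs more than $3\cdot10^9$ entries. A single eigenvalue problem needs a matrix of order greater than $3\cdot10^9$.

A strict affine system $f_j+g_j^Ts<0$ is the system (1) for the vector $(s,1)$, with one more column $(0,\dots,0,-1)^T$. Conversely, a rational change of coordinates brings a generic last column to this form. Hence a formula of Sontag's type for $m\ge n$ inequalities in $n$ inputs has degree at least $\frac1{n+1}\binom mn$.

The proof lets the gradients tend to zero, so one might hope to escape the bound by normalizing them. The next theorem excludes this. Let $e_n$ be the last coordinate vector, and let $N^0=(e_n,\dots,e_n,-e_n)$. The norms $\|g_j\|$ are analytic near $N^0$.

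**Theorem 2:** Let $m\ge n\ge3$. Let $\Phi(N;u)$ be a form of degree $\delta$ in $u$ whose coefficients are real analytic on a ball around $N^0$ and are not all identically zero. Suppose that for every $N\in U$ in this ball, $\Phi(N;u)$ has a factor $u^Ts$ with $s$ satisfying (1). Then

$$\delta\ge\frac1{m-1}\binom{m-1}{n-1}.$$

**Proof:** The matrices

$$N=T\begin{pmatrix}M&0\\ b^T&-1\end{pmatrix},\qquad (T,b,M)\text{ near }(I,e,0),$$

fill a neighborhood of $N^0$. So we can fix an invertible $T$ and $b>0$ for which $\Phi$, as a function of $M$, has a nonzero Taylor series at $0$. Apply Lemma 3 in size $(n-1)\times(m-1)$, and choose $A\in\mathcal A$ at which some homogeneous part of this series is nonzero. With $M=A\operatorname{diag}(t)$ we get a nonzero convergent series as in (5), and a limit as in (6).

Write $T^Ts=(p,p_n)$. Condition (1) becomes

$$0<b_jp_n<-t_ja_j^Tp,\qquad j<m.$$

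For $t_j=\tau_j\varepsilon^{w_j}$ this system is solvable. Its solutions satisfy $p\in C_\tau$, and $p_n/\|p\|\to0$ as $\varepsilon\downarrow0$. As before, the sign vectors of Lemma 3 give pairwise nonproportional factors of $\phi_\beta$. ∎

## SHARPER BOUNDS AND EXACT VALUES

We now change the signs of single entries as well as of whole columns. This is easiest in a field of series.

Order $\mathbb Q^d$ lexicographically. Let $\mathbb K$ be the field of Hahn series $a=\sum c_\gamma X^\gamma$, with complex coefficients and well-ordered support in $\mathbb Q^d$. The least exponent of $a$ is its valuation $v(a)$, and the corresponding coefficient is its leading coefficient.

The series with real coefficients form a real closed field $\mathbb F$, in which the sign of a series is that of its leading coefficient. The variables $X_1,\dots,X_d$ are positive, and their valuations are the standard basis of $\mathbb Q^d$. We also write $N\in U$ when (1) is solvable over $\mathbb F$.

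For $\xi\in\{\pm1\}^d$, choose a homomorphism $\chi:\mathbb Q^d\to\mathbb C^*$ with $\chi(v(X_i))=\xi_i$, and set

$$\hat\xi\Big(\sum c_\gamma X^\gamma\Big)=\sum\chi(\gamma)c_\gamma X^\gamma.\tag{7}$$

This is an automorphism of $\mathbb K$. It preserves valuations and sends $X_i$ to $\xi_iX_i$.

Fix a rule on all of $U$ with a resolvent $\Phi$ of degree $\delta=\delta(n,m)$. Let $N(X)$ be a matrix over $\mathbb R(X)$ with $\Phi(N(X);\cdot)\ne0$. A *branch* is a nonzero vector $s\in\mathbb K^n$, taken up to a scalar, such that $u^Ts$ divides $\Phi(N(X);u)$. There are at most $\delta$ branches. A branch *serves* $\xi$ if $\hat\xi s$ is proportional to a vector of $\mathbb F^n$ that solves (1) for $N(\xi X)$.

**Lemma 4:** If $N(\xi X)\in U$, some branch serves $\xi$.

**Proof:** By the transfer principle, $\Phi(N(\xi X);u)$ has a factor $u^Ts'$, where $s'\in\mathbb F^n$ solves (1). Then $\hat\xi^{-1}s'$ is the required branch. ∎

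**Theorem 3:** Let $n\ge2$ and $k=m-n\ge1$.

(a) $\delta(n,m)\ge2^{-k}\binom mk\ge2^{-k}\binom{m-1}{n-1}$.

(b) If $k=1$, then $\delta(n,m)=m-1$.

(c) If $n=2$, then $\delta(n,m)=m-1$.

**Proof:** The upper bounds in (b) and (c) follow from Lemma 2(a).

For (a) and (b), let $C(X)=(X_{ij})$ be a $k\times m$ matrix of distinct variables. Write $C=(C_1,C_2)$ with $C_2$ square, and put

$$N(X)=T\big(I,\,-(C_2^{-1}C_1)^T\big).$$

Real matrices of this form are dense, so we can fix a real invertible $T$ with $\Phi(N(X);\cdot)\ne0$. The map $s\mapsto y=-N(X)^Ts$ is a bijection onto $\ker C$. Thus (1) asks for a positive vector in $\ker C$.

For a branch and a row $i$, let $L_i$ be the set of $j$ for which $v(X_{ij}y_j)$ is least. For $j\in L_i$, let $c_{ij}$ be the leading coefficient of $X_{ij}y_j$. If the branch serves $\xi$, then

$$\sum_{j\in L_i}c_{ij}=0,\quad\text{and the numbers }\xi_{ij}c_{ij}\ (j\in L_i)\text{ have the same argument.}\tag{8}$$

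The first statement follows from $Cy=0$. For the second, $\hat\xi y$ is a multiple of a positive vector, and $\hat\xi$ multiplies all these leading coefficients by the same number.

(a) Let $J$ be a set of $k$ columns. Let $\mu:\{1,\dots,k\}\to J$ be the unique bijection that minimizes $\sum_iv(X_{i\mu(i)})$. Let $\xi^J$ change the signs of exactly the entries $X_{i\mu(i)}$.

We claim that $N(\xi^JX)\in U$. Put $y_j=1$ for $j\notin J$. The equations $C(\xi^JX)y=0$ become $Gy_J=b$, where $b>0$ and

$$G_{ii}=X_{i\mu(i)},\qquad G_{il}=-X_{i\mu(l)}\quad(l\ne i).$$

By the choice of $\mu$, the diagonal product is the leading term of every principal minor of $G$. So these minors are positive. A matrix with nonpositive off-diagonal entries and positive principal minors has a nonnegative inverse (Fiedler and Pták, 1962), and this transfers to $\mathbb F$. Hence $y>0$, which proves the claim.

Suppose that a branch serves $\xi^J$. By (8), $\mu(i)\in L_i$ and

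$$|c_{i\mu(i)}|=\tfrac12\sum_{j\in L_i}|c_{ij}|.$$

At most two indices in each row have this property. So one branch serves at most $2^k$ of the $\binom mk$ vectors $\xi^J$, and Lemma 4 gives (a).

(b) Here $C$ has one row, and $N(\xi X)\in U$ for every nonconstant $\xi$. For each branch choose, if possible, one pair $j,l\in L_1$ with $c_{1j}/c_{1l}$ real and negative. These pairs form a graph on $\{1,\dots,m\}$ with at most $\delta$ edges.

If a branch serves $\xi$, then by (8) its edge exists and satisfies $\xi_{1j}\ne\xi_{1l}$. By Lemma 4, every partition of the vertices into two nonempty sets is therefore crossed by an edge. The graph is connected, so $\delta\ge m-1$.

(c) Take $g_j=(X_j,-Y_j)^T$, with $2m$ distinct variables. Put $Z_j=X_j/Y_j$, and assign the variables so that $v(Z_1)<\dots<v(Z_m)$. For a branch with $s_1\ne0$, put $z=s_2/s_1$. Say that the branch *sits at* $j$ if $z/Z_j$ has valuation zero and a positive real leading coefficient. A branch sits at no more than one index.

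For $p<q$, choose $\xi$ so that the columns become

$$g_p=(-X_p,Y_p)^T,\qquad g_q=(X_q,-Y_q)^T,\qquad g_j=(-X_j,-Y_j)^T\quad(j\ne p,q).$$

The solutions of (1) are then given by $s_1>0$ and $Z_q<s_2/s_1<Z_p$. A branch that serves $\xi$ therefore has $Z_q<\hat\xi z<Z_p$.

Now $\hat\xi$ fixes $Z_p$, $Z_q$ and all constant terms, and it changes the sign of every other $Z_j$. So either this branch sits at $p$ or $q$, or it sits nowhere and $v(Z_p)<v(z)<v(Z_q)$.

Let $S$ be the set of indices at which no branch sits. At least $m-|S|$ branches sit somewhere. Consecutive elements $p<q$ of $S$ give at least $|S|-1$ further branches, which sit nowhere and have distinct values of $v(z)$. Hence $\delta\ge m-1$. ∎

**Remarks:** The upper bound of Theorem 1 is not always exact. Brown *et al.* (1973) proved that, for some $c>0$ and all large $m$, there is a family $\mathcal T$ of at least $cm^{5/2}$ triples on $m$ points that contains no triangulated 2-sphere.

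Let $n=4$. For generic $N\in U$, the facets of the cone spanned by the $g_j$ form such a sphere, so some facet $K$ is not in $\mathcal T$. Fix an index $j_K\notin K$, and define $a$ by $g_j^Ta=0$ for $j\in K$ and $g_{j_K}^Ta=-1$. Then $g_j^Ta<0$ for all $j\notin K$. Let $b$ be the direction (2) for the three columns in $K$. The vector

$$s=a+\Big(1+\sum_{j\notin K}(g_j^Tb/g_j^Ta)^2\Big)^{-1}b$$

is rational in $N$ and solves (1). So $\delta(4,m)\le\binom m3-cm^{5/2}<\binom{m-1}3$ for large $m$. We do not know the exact value of $\delta(n,m)$ in general.

## CONTINUOUS RULES AND LOSS OF RANK

For $m\le n$, H 2 holds for almost all data. A convergence proof, however, needs control of the direction near a limit point, where the gradients may be dependent. Continuity of the rule gives this control. Denote $U_\rho=\{N\in U:\operatorname{rank}N\ge\rho\}$ and $p=\min\{m,n\}$.

**Theorem 4:** Let $p\ge2$.

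(a) A continuous rule on $U_\rho$ has degree at least $\delta(q,m)$ for every $q$ with $\max\{\rho,2\}\le q\le p$.

(b) The least degree of a continuous rule on all of $U$ lies between $\Delta(n,m)/p^2$ and $\Delta(n,m)$.

**Proof:** (a) Let $\Phi$ be a resolvent, and let $z$ be an entry of $N$ below row $q$. Write $\Phi=z^a\Phi'$, where $z$ does not divide $\Phi'$. Then (3) holds for $\Phi'$ where $z\neq0$, and by continuity also where $z=0$. Setting $z=0$ leaves a nonzero polynomial that satisfies (3) on the restricted domain. That domain is open in the subspace $z=0$, so we may repeat the step until all rows below row $q$ vanish.

Now $(s_1,\dots,s_q)$ is a rule for $q\times m$ matrices, since those of rank at least $\rho$ are dense. This vector is nonzero, so $u^Ts$ is coprime to $u_i$ for $i>q$. For $i=n,\dots,q+1$ in turn, divide the polynomial by the largest possible power of $u_i$ and set $u_i=0$. The result is a resolvent of the smaller rule, and its degree has not increased.

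(b) The upper bound is Lemma 2(b). If a continuous rule on $U$ has degree $\delta$, then (a) and Theorem 1 give $\binom{m-1}{q-1}\le q\delta$ for $2\le q\le p$. This also holds for $q=1$. Summing over $q$ gives $\Delta(n,m)\le p^2\delta$. ∎

For $3\le m\le n$, the cost of weakening H 2 is therefore as follows.

| Data in $U$ on which the rule is continuous | Least degree |
|---|---|
| rank $m$ | $1$ |
| rank at least $m-1$ | at least $m-1$ |
| rank at least $m-k$, where $1\le k\le m-2$ | at least $\binom mk/\min\{m,2^k\}$ |
| all of $U$ | between $2^{m-1}/m^2$ and $2^{m-1}$ |

## THE NUMBER OF ROOTS AND COMPARISONS

A *program* is a finite computation tree with real constants, the four arithmetic operations, roots $|a|^{1/\nu}$ of any integer order $\nu\ge1$, and branching on the sign of a number. We set $a/0=0$, so that it runs on every input. Its *cost* is the largest number of roots and branchings on a path. Arithmetic is free, so any number of linear systems may be solved by Cramer's rule.

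**Lemma 5:** Run a program over $\mathbb F$ on a matrix $N(X)$ with entries in $\mathbb R(X)$, and let $s$ be its output. Let $W$ be a subspace of $\mathbb Q^d$ that contains the valuations of all nonzero radicands and tested numbers of this run. Let

$$V=\{\xi\in\{\pm1\}^d:\xi^\gamma=1\text{ for all }\gamma\in W\cap\mathbb Z^d\}.$$

Then $V$ is a subgroup of index at most $2^{\dim W}$. For $\xi\in V$, define $\hat\xi$ by (7) with $\chi=1$ on $W$. The output on $N(\xi X)$ is then $\hat\xi s$.

**Proof:** The index bound holds because $W\cap\mathbb Z^d$ is a lattice of rank $\dim W$. For $\xi\in V$, the character $\chi$ is well defined on $\mathbb Z^d+W$ and takes the values $\pm1$ there. So $\hat\xi$ is an automorphism of the field $\mathbb F_W$ of real series with exponents in $\mathbb Z^d+W$, and

$$\operatorname{sign}(\hat\xi a)=\chi(v(a))\operatorname{sign}(a)\qquad(0\ne a\in\mathbb F_W).\tag{9}$$

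We check by induction that each computed number lies in $\mathbb F_W$ and that the second run computes its image. This is clear for arithmetic operations. By (9), each test has the same outcome in both runs.

A nonzero radicand has the form $a=cX^\gamma(1+w)$, with $\gamma\in W$ and $v(w)>0$. By the binomial series, $|a|^{1/\nu}$ lies in $\mathbb F_W$, and its valuation is $\gamma/\nu\in W$. By (9), its image is positive and has $\nu$-th power $|\hat\xi a|$. This completes the induction. ∎

**Theorem 5:** Let $m>n\ge2$. If a program of cost $r$ solves (1) on a dense subset of $U$, then

$$r\ge\max\Big\{n-1,\ \Big(1-\frac1n\Big)(m-2n+1)\Big\}\ge\frac{m-1}4.$$

In particular, for $n\ge2$, a rational rule exists if and only if $m\le n$.

**Proof:** The inputs in $U$ on which the program fails form a semialgebraic set without interior. They lie in the zero set of a polynomial $h\ne0$. By transfer, the program is correct over $\mathbb F$ whenever $N\in U$ and $h(N)\ne0$.

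**A: The bound $n-1$.** Let $X=(X_1,\dots,X_n)^T$ and $N(X)=T(I,-X,\Lambda)$. Here $T$ is real and invertible, and $\Lambda$ is a real $n\times(m-n-1)$ matrix with positive entries. Choose them so that $h(N(X))\ne0$. Then $N(\xi X)\in U$ exactly when $\xi\ne e$.

Run the program on $N(X)\notin U$, with output $s$. If $r\le n-2$, Lemma 5 gives a group $V$ with at least four elements. Take three elements other than $e$ whose product is $e$. For each of them, $\hat\xi(g_j^Ts)<0$ for all $j$. Multiplying the three identities (9) gives $g_j^Ts<0$ for all $j$. This contradicts $N(X)\notin U$.

**B: The second bound.** Let $N=(X_{ij})$ have $nm$ distinct variables as entries. They are positive, so $N\in U$ and the output $s$ solves (1). Call column $j$ *simple* if exactly one index $i=i(j)$ minimizes $v(X_{ij}s_i)$.

Each column that is not simple gives a relation

$$v(X_{ij})-v(X_{lj})=v(s_l)-v(s_i),\qquad i\ne l.$$

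The left sides for different $j$ are linearly independent, and the right sides lie in a space of dimension at most $n-1$. So at least $m-n+1$ columns are simple.

Choose the row $i_0$ that occurs least often as $i(j)$, and let $J$ be the set of simple columns with $i(j)\ne i_0$. Then $|J|\ge(1-\frac1n)(m-n+1)$. In Lemma 5, let $W$ also contain the valuations of the nonzero $s_i$, $i\ne i_0$. We can take $\dim W\le r+n-1$.

Suppose that $|J|>r+n-1$. Then some $\xi\in V$, $\xi\ne e$, changes only signs of entries $X_{i(j)j}$ with $j\in J$. Row $i_0$ remains positive, so $N(\xi X)\in U$, and the output $\hat\xi s$ must solve (1). But (9) gives $\hat\xi(g_j^Ts)>0$ for each changed column, a contradiction. Hence

$$r\ge|J|-(n-1)\ge\Big(1-\frac1n\Big)(m-2n+1).$$

Finally, let $R$ be the maximum in the statement. Then $n\le R+1$ and $m-2n+1\le2R$, so $m\le4R+1$. The last assertion follows from A and (2). ∎

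For fixed $n$, the algorithm of Megiddo (1984) solves $N^Ts\le-e$ with $O(m)$ comparisons. So the linear growth in Theorem 5 is the true order in that case.
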